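\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\pe}{\mathsf{e}}
\DeclareMathOperator{\Var}{Var}

\title{The exact minimax constant for binary classification of time-homogeneous SDE paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two classes of scalar diffusion paths that differ by their drifts and share an elliptic diffusion coefficient. The coefficients and the class probabilities are unknown, and $N$ labelled paths are observed with time step $O(1/N)$. When the difference of the drifts is compactly supported and lies in a Sobolev ball of integer order $\beta$, we determine the constant in front of the minimax rate $N^{-\beta/(2\beta+1)}$ of the excess risk. Near a model with identical classes, this constant is a functional of the local time. Its worst value over Lipschitz common drifts and regular diffusion coefficients with a given lower bound is explicit. No classifier improves on this value, and plug-in classifiers based on blockwise shrinkage come arbitrarily close to it without any margin or separation condition. In contrast with Pinsker's theorem, linear smoothers with the usual order of bandwidth lose a constant factor.
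\end{abstract}

\section{Introduction}

When functional data are modelled by a stochastic differential equation, it is natural to describe each population by its own drift. One observes a pair $(X,Y)$, where $Y\in\{0,1\}$ is a label and
\begin{equation}\label{model}
dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
for a Brownian motion $W$ independent of $Y$. A classifier $\wh g$ is learned from $N$ discretely observed copies of $(X,Y)$. It is compared with the Bayes classifier $g^*$, which knows the model and sees the whole path, through the excess risk
\[
\Ex(\wh g)=\P(\wh g(X)\ne Y)-\P(g^*(X)\neq Y).
\]
Ella-Mintsa \cite{EM25} gives upper and lower bounds of order $N^{-\beta/(2\beta+1)}$ for $\beta$-smooth coefficients. They match up to constants for compactly supported drifts and $\sigma=1$, and up to subpolynomial factors in other cases. The constants are not identified, and in the numerical study of \cite{EM25} they are chosen by hand. We determine how far such bounds can be improved.

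\paragraph*{Related works.}
Classification of diffusion paths goes back to \cite{Cadre}. Nonparametric rates are obtained in \cite{DDET,EM25} for plug-in rules, in \cite{DE} for empirical risk minimization and in \cite{ZFL} for neural networks. Faster rates under separation or low-noise conditions are studied in \cite{GGM} for the white noise model, in \cite{DE,EM26} for model \eqref{model} and in \cite{MR} for Ornstein--Uhlenbeck paths. These results concern orders of magnitude. The geometry of the excess risk of linear rules for Gaussian data is analysed in \cite{Girard}.

For estimation under quadratic loss, exact constants originate with Pinsker \cite{Pinsker}, who showed that a linear filter is asymptotically minimax over an ellipsoid. The drift of an ergodic diffusion is treated in \cite{Dal}. We borrow three tools from this theory: blockwise shrinkage \cite{EP}, localization on small intervals with spectral bases \cite{GN}, and the use of the van Trees inequality \cite{BL,GL}.

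Three further difficulties arise here. The loss is not quadratic, even asymptotically. Each new path weights the estimation error by its own local time. Finally, the log-likelihood ratio is not Gaussian, and the margin bounds of \cite{DE,EM26,MR} are not uniform over the class that we consider. Lemma~\ref{lm:dich} replaces them.

\paragraph*{Main contributions.}
Suppose that $b_1-b_0$ is supported in a compact interval $I$ around the starting point and that $\|(b_1-b_0)^{(\beta)}\|_{L^2}\le R$ for an integer $\beta\geq1$. Suppose also that $\sigma\ge\sigma_0>0$, that $(b_0+b_1)/2$, $\sigma$ and $\sigma'$ are Lipschitz, and that the time step is $O(1/N)$. Section~\ref{sec:ass} gives the precise assumptions. Put $\gamma=1/(2\beta+1)$.
\begin{enumerate}
\item As the bounds on the nuisance parameters are relaxed, the minimax constant tends to $\kappa_\beta(R/\sigma_0)^\gamma|I|^{1/2-\gamma}$, with $\kappa_\beta$ given by \eqref{kappa}. For $\beta=1$ and $\sigma_0=1$, this corresponds to an excess risk of about $0.093\,R^{1/3}|I|^{1/6}N^{-1/3}$.
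\item We find the local minimax constant at every model with identical classes, and we construct a sequence of least favourable common drifts.
\item We show that Pinsker's linear optimality fails. Linear smoothers of effective dimension of order $N^\gamma$ miss the constant by at least a factor $1+\epsilon_\beta>1$, even when they are tuned with full knowledge of the class.
\end{enumerate}

\paragraph*{Outline of the paper.}
Section~\ref{sec:set} describes the model and the classifier. The results are stated in Section~\ref{sec:main}, and the constant is evaluated in Section~\ref{sec:num}. Section~\ref{sec:concl} concludes. The theorems are proved in Section~\ref{sec:proofs} and the lemmas in the appendix.

\section{Statistical setting}\label{sec:set}

The learning sample consists of independent copies $(X^a,Y_a)$, $1\le a\le N$, of $(X,Y)$. All paths, including the one to be classified, are observed at the times $k\Delta$, $0\le k\le n$, with $\Delta=1/n$.

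\subsection{Notation and definitions}

Fix an integer $\beta\ge1$, numbers $R,\sigma_0>0$, and a compact interval $I$ with $0$ in its interior. Set
\[
\gamma=\frac1{2\beta+1},\qquad K=N^\gamma,\qquad \delta=N^{-\beta\gamma},
\]
so that $\delta^2=K/N=K^{-2\beta}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2$, with a subscript when they are restricted to a set. The model is parametrized by $(f,\psi,\sigma,p)$, where
\[
f=b_1-b_0,\qquad \psi=(b_0+b_1)/2,\qquad p=p_1=1-p_0=\P(Y=1).
\]
The symbols $P_b$ and $E_b$ refer to the diffusion with drift $b$ and coefficient $\sigma$. The normalized local time $\ell$ is the continuous random function such that
\[
\int_0^1\frac{g}{\sigma^2}(X_t)\,dt=\int g(x)\ell(x)\,dx\quad\text{for all }g\geq0,
\]
and $\mu_b=E_b\ell$ is its mean.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}\label{A1}
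The function $f$ belongs to $H^\beta(\R)$, vanishes outside $I$, and satisfies $\|f^{(\beta)}\|\le R$.
\end{assumption}

\begin{assumption}\label{A2}
The functions $\psi,\sigma,\sigma'$ are $L$-Lipschitz, $|\psi(0)|\le L$, $\sigma_0\le\sigma\le L$ and $1/L\le p\le1-1/L$.
\end{assumption}

Let $\mathbf F(L)$ be the set of parameters satisfying both assumptions. The drifts may be unbounded, and only their difference has to be $\beta$-smooth. As in \cite{EM25}, we assume throughout that $\Delta=O(1/N)$.

\subsection{Bayes classifier}

By Girsanov's theorem, $g^*=\one_{\{S\ge0\}}$, where
\[
S=\log\frac p{1-p}+M(f),\qquad M(u)=\int_0^1\frac u{\sigma^2}(X_t)\,\big(dX_t-\psi(X_t)dt\big).
\]
Consequently,
\begin{equation}\label{excess}
\Ex(\wh g)=\E\big[\tanh(|S|/2)\one_{\{\wh g\ne g^*\}}\big].
\end{equation}

\subsection{The empirical plug-in type classifier}

Divide $I$ into $\lceil\sqrt N\rceil$ equal \emph{bins} $B$. Let
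\[
T_i(B)=\Delta\sum_{a:Y_a=i}\sum_{k=1}^{n-1}\one_B(X^a_{k\Delta}).
\]
With $0/0=0$, define the regressograms on each bin $B$ by
\begin{align*}
\wt b_i&=\frac1{T_i(B)}\sum_{a:Y_a=i}\sum_{k=1}^{n-1}\one_B(X^a_{k\Delta})\big(X^a_{(k+1)\Delta}-X^a_{k\Delta}\big),\\
\wt\sigma^2&=\frac1{T_0(B)+T_1(B)}\sum_{a=1}^N\sum_{k=1}^{n-1}\one_B(X^a_{k\Delta})\big(X^a_{(k+1)\Delta}-X^a_{k\Delta}\big)^2 .
\end{align*}
Set $\wt f=\wt b_1-\wt b_0$, $\wt\psi=(\wt b_0+\wt b_1)/2$ and $\wh p=N^{-1}\sum_aY_a$.

Next, fix an integer $m$ and divide $I$ into \emph{cells} $I_1,\dots,I_m$ of length $r=|I|/m$. Let $(\phi_{jk})_{k\ge1}$ be an orthonormal basis of $L^2(I_j)$ that diagonalizes the form $\|g^{(\beta)}\|_{I_j}^2$ on $H^\beta(I_j)$, with nondecreasing eigenvalues. Put $q=\lceil K/m^2\rceil$, and let $\Pi_{jl}$ project on the span of the $\phi_{jk}$ with $lq<k\le(l+1)q$. Define
\begin{align*}
\wh f&=\sum_{j=1}^m\Big[\Pi_{j0}\wt f+\sum_{l=1}^{m^2}\Big(1-\frac{\wh\nu_{jl}}{\|\Pi_{jl}\wt f\|^2}\Big)_+\Pi_{jl}\wt f\Big],\\
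\wh\nu_{jl}&=\sum_B\|\Pi_{jl}\one_B\|^2\,\wt\sigma^2(B)\Big(\frac1{T_0(B)}+\frac1{T_1(B)}\Big).
\end{align*}
The classifier is $\wh g_m=\one_{\{\wh S\ge0\}}$, where
\[
\wh S=\log\frac{\wh p}{1-\wh p}+\sum_{1\le k<n:\,X_{k\Delta}\in I}\frac{\wh f}{\wt\sigma^2}(X_{k\Delta})\big(X_{(k+1)\Delta}-X_{k\Delta}-\wt\psi(X_{k\Delta})\Delta\big).
\]
If $\wh S$ is undefined, we take $\wh g_m=1$. The construction does not use $R$, $L$ or $\sigma_0$.

\section{Exact asymptotics of the minimax excess risk}\label{sec:main}

For a bounded, compactly supported function $s\geq0$ on $[0,\infty)$, called a \emph{profile}, put
\[
\pa(s)=\int s,\quad \pc(s)=\int\frac{s^2}{1+s},\quad \pe(s)=\int\xi^{2\beta}s(\xi)\,d\xi,\quad Q(s)=\frac{\sqrt{\pa(s)}-\sqrt{\pc(s)}}{\pe(s)^{\gamma/2}}.
\]
One should think of $s(\xi)$ as the signal-to-noise ratio at frequency $\xi$. Then $\pa$ is the variance of the Bayes score, $\pc$ is the variance of the part that can be learned, and $\pe$ is the Sobolev energy. For $0<\rho<1$, let
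\[
s_\rho(\xi)=\big((1-\rho+\rho\xi^{2\beta})^{-1/2}-1\big)_+,
\]
and set
\begin{equation}\label{kappa}
Q_\beta=\max_{0<\rho<1}Q(s_\rho),\qquad \kappa_\beta=\frac{Q_\beta}{2\sqrt{2\pi}}\Big(\frac4\pi\Big)^{\beta\gamma}.
\end{equation}

\subsection{The global constant}

\begin{theo}\label{th:global}
Let $\mathfrak C=\kappa_\beta(R/\sigma_0)^\gamma|I|^{1/2-\gamma}$. For every $L$,
\[
\limsup_{m\to\infty}\ \limsup_{N\to\infty}\ N^{\beta/(2\beta+1)}\sup_{\mathbf F(L)}\Ex(\wh g_m)\le\mathfrak C .
\]
Conversely,
\[
\lim_{L\to\infty}\ \liminf_{N\to\infty}\ N^{\beta/(2\beta+1)}\inf_{\wh g}\sup_{\mathbf F(L)}\Ex(\wh g)\ge\mathfrak C .
\]
The infimum runs over all classifiers, even those that observe all paths continuously and know $(\psi,\sigma,p)$. The lower bound remains true if one restricts to $\sigma\equiv\sigma_0$, $p=1/2$ and $\psi\in C_c^\infty(\R)$.
\end{theo}

Thus the discretization and the unknown nuisance parameters have no effect even on the constant. If $b_0$ and $b_1$ are supported in $I$ and belong to the H\"older ball $\Sigma(\beta,R_0)$ of \cite{EM25}, the upper bound applies with $R=2R_0|I|^{1/2}$. Sharpness is claimed for the Sobolev ball only.

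\subsection{The local constant}

Fix $(\psi,\sigma)$ satisfying Assumption~\ref{A2} for some $L$, and a sequence $\eta_N\to0$ with $\eta_N/\delta\to\infty$. Let $\mathbf F_N(\psi,\sigma)$ be the set of parameters $(f,\psi,\sigma,1/2)$ such that $f$ satisfies Assumption~\ref{A1} and $\|f\|\le\eta_N$. Define
\[
\Lambda(\psi,\sigma)=\sup_eE_\psi\Big[\Big(\int_I\ell\,\mu_\psi^{\gamma-1}e^\gamma\Big)^{1/2}\Big],
\]
where $e$ runs over the probability densities on $I$.

\begin{theo}\label{th:local}
We have
\[
\lim_{N\to\infty}N^{\beta/(2\beta+1)}\inf_{\wh g}\sup_{\mathbf F_N(\psi,\sigma)}\Ex(\wh g)=\kappa_\beta R^\gamma\Lambda(\psi,\sigma).
\]
The lower bound holds for continuous observations, and the constant is approached by $\wh g_m$ as $m\to\infty$.
\end{theo}

\begin{prop}\label{pr:lf}
We always have $\Lambda(\psi,\sigma)\le\sigma_0^{-\gamma}|I|^{1/2-\gamma}$. This bound is the supremum of $\Lambda(\psi,\sigma_0)$ over $\psi\in C_c^\infty(\R)$.
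\end{prop}

The density $e$ describes how the Sobolev energy of $f$ is spread over $I$. The least favourable common drifts keep the path in $I$ and make its mean occupation measure uniform.

\subsection{Case of linear smoothers}

A \emph{linear smoother} is a sequence of deterministic operators $A_N$ on $L^2(I)$ such that $A_Ng$ depends only on the bin averages of $g$, and
\[
\|A_N\|_{\rm op}=O(1),\qquad \|\one_UA_N\|_{\rm HS}^2\asymp K\quad\text{for every interval $U\subset I$ of positive length.}
\]
The usual projection and kernel smoothers with bandwidth of order $1/K$ are of this kind. The operators may depend on $\beta,R,\psi,\sigma$. We associate with them the classifier $\wh g_A=\one_{\{M(A_N\wt f)\ge0\}}$, which is given the true nuisance parameters and the whole new path.

\begin{theo}\label{th:lin}
There is $\epsilon_\beta>0$, depending only on $\beta$, such that for every $(\psi,\sigma)$ as above and every linear smoother,
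\[
\liminf_{N\to\infty}N^{\beta/(2\beta+1)}\sup_{\mathbf F_N(\psi,\sigma)}\Ex(\wh g_A)\ge(1+\epsilon_\beta)\,\kappa_\beta R^\gamma\Lambda(\psi,\sigma).
\]
\end{theo}

The reason is that the least favourable profile is a critical point, but not a local maximum, of the risk of its own optimal filter.

\section{Numerical illustration}\label{sec:num}

For $s=s_\rho$, an integration by parts gives
\[
\pa-\pc=\frac{\beta}{\beta+1}\big(\rho-(1-\rho)\pa\big),\qquad \pe=\frac{\pa-\pc}{\beta\rho}-\gamma .
\]
For $\beta=1$ we have $\pa=\rho^{-1/2}\operatorname{artanh}\sqrt\rho-1$. Table~\ref{tab} gives rounded values obtained from these formulas. They are not used in the proofs.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
$\beta$ & maximizing $\rho$ & $Q_\beta$ & $\kappa_\beta$\\
\midrule
1 & 0.46 & 0.431 & 0.093\\
2 & 0.53 & 0.388 & 0.085\\
\bottomrule
\end{tabular}
\caption{\small\textit{Values of the constants in \eqref{kappa}.}}\label{tab}
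\end{table}

\section{Conclusion}\label{sec:concl}

For a compactly supported drift difference in a Sobolev ball, the rate of \cite{EM25} holds with the constant $\mathfrak C$, even with unknown $\sigma$ and unbounded drifts. No smaller constant is valid for all nuisance parameters, and linear smoothers do not reach it. We have not determined the constant for H\"older balls, for non-integer smoothness, or for drift differences supported on the whole line.

\section{Proofs}\label{sec:proofs}

Constants $C$ may depend on $\beta,R,I,\sigma_0,L$ and $\sup_N N\Delta$, but not on $m$. Constants $C_m$ may also depend on $m$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $m$ fixed.

\subsection{Preliminary results}

\paragraph{Densities.}
Each $b\in\{\psi,b_0,b_1\}$ satisfies $|b(0)|\le C$ and $|b(x)-b(y)|\le C(|x-y|^{1/2}\vee|x-y|)$. By \cite[Theorem 1.2 (i), (iv)]{MPZ}, the transition density $\Gamma$ satisfies, for $t\le 1$,
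\begin{equation}\label{dens}
\Gamma(t,x,y)\le Ct^{-1/2},\qquad|\partial_y\Gamma(t,x,y)|\le Ct^{-1},\qquad\inf_{1/2\le t\le1,\,y\in I}\Gamma(t,0,y)\ge1/C.
\end{equation}
Hence the functions $\mu_b$ and $\Delta\sum_{k=1}^{n-1}\Gamma(k\Delta,0,\cdot)$ are bounded, equicontinuous, and bounded below on $I$. In particular $E_b|M(u)|^2\le C\|u\|^2$.

\paragraph{Convergent sequences of parameters.}
Let $F(x)=\int_0^x1/\sigma$. The process $Z=F(X)$ has unit diffusion coefficient and drift $\check b=(b/\sigma-\sigma'/2)\circ F^{-1}$, which has linear growth. We regard $P_b$ as the law of $Z$, so that all the $P_b$ are equivalent to Wiener measure. If $\ell^Z$ is the local time of $Z$, then
\[
\ell=\frac{\ell^Z\circ F}{\sigma^3},\qquad M(u)=\int_0^1\frac u\sigma\big(F^{-1}(Z_t)\big)\big(dZ_t-\check\psi(Z_t)dt\big).
\]
A sequence in $\mathbf F(L)$ is called \emph{convergent} if $p_N$ converges and $f_N,\psi_N,\sigma_N,\sigma_N'$ converge locally uniformly. Every sequence has a convergent subsequence. We write $M_N$ for the functional $M$ of the $N$th parameter, and symbols without an index refer to the limit.

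Along a convergent sequence, the Girsanov densities converge in probability, so the laws $P_b$ converge in total variation. For almost every path of $Z$, both $X$ and $\ell$ converge uniformly. Weak convergence and equicontinuity then show that the two families of functions following \eqref{dens} converge uniformly on $I$, to $\mu_b$ and $\sigma^2\mu_b$ respectively.

\paragraph{Local time on the cells.}
Let $\ul\ell_j$ and $\bar\ell_j$ be the minimum and the maximum of $\ell$ on $I_j$, and let $\omega_m=\max_j(\bar\ell_j-\ul\ell_j)$. Tanaka's formula, the Burkholder--Davis--Gundy (BDG) inequality and \eqref{dens} give $E_b\ell(x)^4\le C$ and $E_b|\ell(x)-\ell(y)|^4\le C|x-y|^2$ on $I$. By Kolmogorov's criterion,
\begin{equation}\label{osc}
E_b\,\omega_m\le Cm^{-1/5}.
\end{equation}
Since $(\ell-\ul\ell_j)^2\le\ell\,\omega_m$ on $I_j$, all $u,v\in L^2(I)$ satisfy
\begin{equation}\label{freeze}
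\Big|\int uv\ell-\sum_j\ul\ell_j\langle u,v\rangle_{I_j}\Big|\le\Big(\int u^2\ell\Big)^{1/2}\sqrt{\omega_m}\,\|v\|.
\end{equation}

\paragraph{Eigenvalues.}
The eigenvalues of $\|g^{(\beta)}\|^2_{I_j}$, on $H^\beta(I_j)$ or on $H_0^\beta(I_j)$, satisfy
\begin{equation}\label{eig}
|\lambda_k^{1/(2\beta)}-\pi k/r|\le\pi(\beta+1)/r.
\end{equation}
Indeed, on the periodic space $\lambda_k^{1/(2\beta)}=2\pi\lfloor k/2\rfloor/r$. Both inclusions $H_0^\beta\subset H^\beta_{\rm per}\subset H^\beta$ have codimension $\beta$, and \eqref{eig} follows from the min-max principle.

\medskip
The next five lemmas are proved in the appendix. For $w\in L^2(0,1)$ and a profile $s$ supported in $[0,1]$, put
\[
\Phi(w,s)=\sqrt{\pa(s)}-\frac{\int ws}{(\int w^2(1+s))^{1/2}},\qquad\text{with }0/0=0.
\]

\begin{lemme}\label{lm:prof}
(a) The maximum in \eqref{kappa} is attained at some $s_*=s_\rho$, and $Q(s)\le Q_\beta$ for every nonzero profile $s$.

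(b) There are $\epsilon_\beta>0$ and continuous profiles $s^\pm$, supported in $[0,1]$ and with $\pe(s^\pm)=\pe(s_*)$, such that for every $w$,
\[
\tfrac12\big(\Phi(w,s^+)+\Phi(w,s^-)\big)\ge(1+\epsilon_\beta)\big(\sqrt{\pa(s_*)}-\sqrt{\pc(s_*)}\big).
\]
\end{lemme}

\begin{lemme}\label{lm:clt}
Take a convergent sequence of parameters, and let $g_N\to g$ weakly in $L^2(I;\R^2)$. Along a subsequence, $\int(g_N-g)(g_N-g)^\top\ell$ converges almost surely to a matrix $\Sigma$, and $M_N(g_N)$ converges stably to $M(g)+\Sigma^{1/2}G$. Here $G$ is a standard Gaussian vector independent of the path.
\end{lemme}

\begin{lemme}\label{lm:dich}
Take a convergent sequence of parameters, arbitrary numbers $z_N$ and arbitrary functions $u_N\in L^2(I)$. There are a subsequence and an open interval $J$, possibly empty, with the following properties.
\begin{enumerate}
\item[(a)] Outside $\Omega_J=\{X_t\in J\text{ for all }t\}$, $|z_N+M_N(u_N)|\to\infty$ in probability.
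\item[(b)] If $J\neq\emptyset$, then $(z_N)$ is bounded and $(u_N)$ is bounded in $L^2(D)$ for every compact $D\subset J$.
\end{enumerate}
\end{lemme}

\begin{lemme}\label{lm:reg}
The following holds uniformly over $\mathbf F(L)$. There is an event $\G$, with $\P(\G^c)=o(\delta)$, on which $|\wh p-p|\le N^{-1/2}\log N$ and $\sup_I|\wt\sigma^2-\sigma^2|\le1/\log N$. On $I$ we can write $\wt b_i=b_i+\zeta_i+\varrho_i$ so that, with $\zeta=\zeta_1-\zeta_0$:
\begin{enumerate}
\item[(a)] $\E\big[\one_\G(\|\varrho_i\|_I^2+\|\wt\sigma^2-\sigma^2\|_I^2)\big]\le CN^{-1}\log^2N$.
\item[(b)] Each $\zeta_i$ is constant on the bins, and all the values $\zeta_i(B)$ are centred and uncorrelated. Uniformly in $B$ and $x\in B$,
\[
\Var\zeta_i(B)=\frac{1+o(1)}{Np_i\mu_{b_i}(x)|B|}.
\]
On $\G$, $\wh\nu_{jl}=(1+o(1))\E\|\Pi_{jl}\zeta\|^2$.
\item[(c)] If deterministic operators $A=A_N$ satisfy $\|A\|_{\rm op}=O(1)$ and $\|A\|^2_{\rm HS}=O(K)$, then $\Var\|A\zeta\|^2=o(\delta^4)$.
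\end{enumerate}
\end{lemme}

By (b) and the Cauchy--Schwarz inequality,
\begin{equation}\label{noise}
\E\langle\zeta,g\rangle^2\le\frac{1+o(1)}N\int_I g^2\Big(\frac1{p_0\mu_{b_0}}+\frac1{p_1\mu_{b_1}}\Big),
\end{equation}
with equality if $g$ is constant on the bins.

\begin{lemme}\label{lm:score}
Uniformly over $\mathbf F(L)$,
\[
\E\big[\one_\G\|\wh f-f\|^2\big]\le C_m\delta^2,\qquad \E\Big[\one_\G\Big|\wh S-\log\frac p{1-p}-M(\wh f)\Big|\Big]=o(\delta).
\]
\end{lemme}

\subsection{Proof of the upper bounds in Theorems~\ref{th:global} and \ref{th:local}}

Take a convergent sequence in $\mathbf F(L)$ with limit $(f,\psi,\sigma,p)$. Put $\mu=\mu_{b_0}\wedge\mu_{b_1}$ and $\Omega_f=\{f(X_t)=0\text{ for all }t\}$. We show that
\begin{equation}\label{main}
\limsup_N\delta^{-1}\Ex(\wh g_m)\le\kappa_\beta R^\gamma\sup_eE_\psi\Big[\one_{\Omega_f}\Big(\int_I\ell\mu^{\gamma-1}e^\gamma\Big)^{1/2}\Big]+\epsilon_m,
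\end{equation}
where $\epsilon_m\to0$ does not depend on the sequence.

This gives both upper bounds. In Theorem~\ref{th:local} the limit has $f=0$, so the supremum is $\Lambda(\psi,\sigma)$. In general, $P_\psi$, $P_{b_0}$ and $P_{b_1}$ coincide on $\Omega_f$, so $E_\psi[\one_{\Omega_f}\ell]\le\mu$. Moreover $\int\mu\le\sigma_0^{-2}$. By the inequalities of Jensen and H\"older, the expectation in \eqref{main} is at most
\begin{equation}\label{holder}
\Big(\int_I\mu^\gamma e^\gamma\Big)^{1/2}\le\sigma_0^{-\gamma}|I|^{1/2-\gamma}.
\end{equation}
To prove \eqref{main}, we first pass to a subsequence realizing the upper limit. Further subsequences may then be extracted freely.

\paragraph{Step 1: the learning sample.}
Let $u_N=f_N/\delta$, $\wh u_N=\wh f/\delta$ and $z_N=\delta^{-1}\log(p_N/(1-p_N))$. By \eqref{eig} and \eqref{noise}, we may assume that
\[
\|\Pi_{jl}u_N\|^2\to t_{jl}\ \ (l\ge1),\qquad\delta^{-2}\E\|\Pi_{jl}\zeta\|^2\to\nu_{jl}\ \ (l\geq0),\qquad\|f_N^{(\beta)}\|^2_{I_j}\to e_j,
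\]
where
\begin{equation}\label{budget}
\sum_{l=1}^{m^2}\Big(\frac{\pi l}{m^2r}\Big)^{2\beta}t_{jl}\le e_j,\qquad\sum_je_j\le R^2,\qquad\nu_{jl}\le\nu_j:=\frac1{m^2p(1-p)\min_{I_j}\mu}.
\end{equation}
Fix a block with $l\ge1$, and put $x=\Pi_{jl}u_N$ and $y=\Pi_{jl}\wt f/\delta$. Lemma~\ref{lm:reg} gives, in probability,
\[
\langle x,y\rangle\to t_{jl},\qquad\|y\|^2\to t_{jl}+\nu_{jl},\qquad\wh\nu_{jl}/\delta^2\to\nu_{jl}.
\]
So either $x$ and $y$ tend to zero, or the shrinkage weight tends to $t_{jl}/(t_{jl}+\nu_{jl})$. Set $\Pi_j=\sum_{l=1}^{m^2}\Pi_{jl}$ and $v_N=\sum_j\Pi_j(u_N-\wh u_N)$. Then, in probability,
\begin{equation}\label{limits}
\begin{gathered}
\|\Pi_j\wh u_N\|^2\to c_j:=\sum_{l\geq1}\frac{t_{jl}^2}{t_{jl}+\nu_{jl}},\qquad\|v_N\|^2_{I_j}\to d_j:=\sum_{l\geq1}\frac{t_{jl}\nu_{jl}}{t_{jl}+\nu_{jl}},\\
\langle\wh u_N,v_N\rangle_{I_j}\to0 .
\end{gathered}
\end{equation}
Note that $c_j+d_j=\sum_lt_{jl}$, and that $c_j=0$ implies $d_j=0$. Apply Lemma~\ref{lm:prof}(a) to the profile equal to $t_{jl}/\nu_j$ on $(l-1,l]$. With \eqref{budget}, this gives
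\begin{equation}\label{cell}
\sqrt{c_j+d_j}-\sqrt{c_j}\le Q_\beta(\nu_jm^2r/\pi)^{\beta\gamma}e_j^{\gamma/2}.
\end{equation}
Bound the terms of $d_j$ by $\nu_j$ for $l\le m$, and by $t_{jl}$ for $l>m$. Then \eqref{budget} yields $\sum_jd_j\le C$. The function $u_N-\wh u_N-v_N$ consists of the error in the blocks $l=0$ and of the tail of $u_N$ beyond the last blocks. Hence
\begin{equation}\label{left}
\limsup_N\E\big[\one_\G\|u_N-\wh u_N-v_N\|^2\big]\le\sum_j\nu_j+(r/\pi)^{2\beta}R^2\le C/m .
\end{equation}

\paragraph{Step 2: reduction of the loss.}
Let $\mathsf h(x,y)=|x+y|\one_{\{x(x+y)\le0\}}$. This function is upper semicontinuous, and $\mathsf h(x,y)\le|y|\one_{\{|x|\le|y|\}}$. The integrand in \eqref{excess} is at most $\frac12((1-2\wh g_m)S)_+$, which is Lipschitz in $S$. By Lemma~\ref{lm:score} and \eqref{left}, we may replace $S$ by $\wh S+\delta M_N(v_N)$, and obtain
\begin{equation}\label{red}
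\delta^{-1}\Ex(\wh g_m)\le\tfrac12\E\big[\one_\G\,\mathsf h\big(\wh S/\delta,M_N(v_N)\big)\big]+Cm^{-1/2}+o(1).
\end{equation}
Realize the learning samples on one probability space, and write $\E_X$ for the expectation over the new path only. Along a subsequence, almost surely, \eqref{limits} holds, $\|u_N-\wh u_N\|$ is bounded, and $\E_X|\wh S/\delta-z_N-M_N(\wh u_N)|\to0$. Fix such a realization. Then $M_N(v_N)$ has bounded second moments. Also $v_N\to0$ weakly, since it involves only indices $k>q$.

\paragraph{Step 3: the new path.}
We may assume that the subsequence is also the one given by Lemma~\ref{lm:dich} for the deterministic sequence $(z_N,u_N)$. Outside $\Omega_J$ we have $|\wh S/\delta|\to\infty$ in probability, so this event contributes $o(1)$. If $J$ is empty, nothing else contributes. Otherwise $p=1/2$ and $f=0$ on $J$. Thus $\Omega_J\subset\Omega_f$, and on $\Omega_J$ the limiting law of the new path is $P_\psi$.

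The event $\Omega_J$ is exhausted by the events that the path stays in the interior of a compact interval $D\subset J$. Fix $D$, and extract so that $z_N\to z$ and $\wh u_N\one_D\to u$ weakly. Apply Lemma~\ref{lm:clt} to $(\wh u_N\one_D,v_N\one_D)$. On the event under consideration, $(\wh S/\delta,M_N(v_N))$ converges stably to a pair $(\mathsf x,\mathsf y)$. Given the path, this pair is Gaussian with mean $(z+M(u),0)$ and covariance $\Sigma$.

A cell with $\ul\ell_j>0$ is contained in $D$. Moreover $\Pi_ju\to0$ and $\langle u,v_N\rangle_{I_j}\to0$. Put $\ul c=\sum_j\ul\ell_jc_j$, $\ul d=\sum_j\ul\ell_jd_j$ and $\Theta=\omega_m\sum_jd_j$. From \eqref{limits} and \eqref{freeze},
\[
\Sigma_{11}\ge\ul c,\qquad\Sigma_{22}\le\ul d+\Theta,\qquad\Sigma_{12}^2\le\Sigma_{11}\Theta .
\]

The following expectations are conditional on the path. Suppose that $\Sigma_{11}>0$. Then $\mathsf h(\mathsf x,\mathsf y)=(-(\mathsf x+\mathsf y)\operatorname{sgn}\mathsf x)_+$ almost surely. Write $\mathsf y=\mathsf y'+\mathsf y''$, where $\mathsf y'$ is centred and independent of $\mathsf x$, $\Var\mathsf y'\le\Sigma_{22}$, and $\E|\mathsf y''|\le\sqrt\Theta$. The derivative of $v\mapsto\E|\mathcal N(a,v)|$ is at most $(2\pi v)^{-1/2}$, whatever $a$. Therefore
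\[
\E\,\mathsf h(\mathsf x,\mathsf y')=\tfrac12\big(\E|\mathsf x+\mathsf y'|-\E|\mathsf x|\big)\le\frac{\sqrt{\Sigma_{11}+\Sigma_{22}}-\sqrt{\Sigma_{11}}}{\sqrt{2\pi}}.
\]
The right-hand side decreases in $\Sigma_{11}$, so
\begin{equation}\label{gauss}
\E\,\mathsf h(\mathsf x,\mathsf y)\le\frac{\sqrt{\ul c+\ul d}-\sqrt{\ul c}}{\sqrt{2\pi}}+2\sqrt\Theta .
\end{equation}
If $\Sigma_{11}=0$, then $\ul c=0$ and hence $\ul d=0$. In this case \eqref{gauss} follows from $\mathsf h\le|\mathsf y|$.

The bound \eqref{gauss} does not depend on $D$, on the extractions made after fixing $D$, or on the realization of the learning samples. By the portmanteau theorem and uniform integrability, its integral over $\Omega_J$ bounds $\limsup_N\E_X\mathsf h$. Since $\E_X\mathsf h\le C\|v_N\|$, Lemma~\ref{lm:score} allows us to integrate over the learning sample. With \eqref{red} and \eqref{osc},
\[
\limsup_N\delta^{-1}\Ex(\wh g_m)\le\frac1{2\sqrt{2\pi}}E_\psi\Big[\one_{\Omega_J}\big(\sqrt{\ul c+\ul d}-\sqrt{\ul c}\big)\Big]+Cm^{-1/10}.
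\]

\paragraph{Step 4: summation over the cells.}
The Euclidean triangle inequality and \eqref{cell}, with $p=1/2$, give
\begin{align*}
\sqrt{\ul c+\ul d}-\sqrt{\ul c}&\le\Big(\sum_j\ul\ell_j\big(\sqrt{c_j+d_j}-\sqrt{c_j}\big)^2\Big)^{1/2}\\
&\le Q_\beta\Big(\frac4\pi\Big)^{\beta\gamma}\Big(\sum_jr\ul\ell_j\big(\min_{I_j}\mu\big)^{\gamma-1}(e_j/r)^\gamma\Big)^{1/2}.
\end{align*}
The function equal to $e_j/(rR^2)$ on $I_j$ has integral at most one. By equicontinuity and the lower bound on $\mu$, the ratio $\max_{I_j}\mu/\min_{I_j}\mu$ tends to one as $m\to\infty$, uniformly in $j$ and over $\mathbf F(L)$. This proves \eqref{main}. \qed

\subsection{Proof of the lower bound in Theorem~\ref{th:local}}\label{sec:low}

\paragraph{The prior.}
Put $\mu=\mu_\psi$ and $\bar\mu_j=\max_{I_j}\mu$. Fix $m$, $\eta>0$, $R'<R$ and a positive continuous density $e$. Such densities suffice in the definition of $\Lambda$, because $|e^\gamma-\tilde e^\gamma|\le|e-\tilde e|^\gamma$. Define $k_j$ and $\alpha_j$ by
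\[
\frac4{\bar\mu_j}\Big(\frac\pi r\Big)^{2\beta}k_j^{2\beta+1}\pe(s_*)=R'^2\int_{I_j}e,\qquad\alpha_j=\frac{4k_j}{\bar\mu_j}.
\]
Let $\ul H=(\sum_j\ul\ell_j\alpha_j)^{1/2}$ and $\bar H=(\sum_j\bar\ell_j\alpha_j)^{1/2}$. As $m\to\infty$, $\sum_j\alpha_j$ stays bounded, and both $E_\psi\ul H$ and $E_\psi\bar H$ converge to
\begin{equation}\label{Hlim}
\Big(\frac4\pi\Big)^{\beta\gamma}\frac{R'^\gamma}{\pe(s_*)^{\gamma/2}}\,E_\psi\Big[\Big(\int_I\ell\mu^{\gamma-1}e^\gamma\Big)^{1/2}\Big].
\end{equation}
Let $(\phi^0_{jk})_k$ be the orthonormal eigenbasis associated with $H_0^\beta(I_j)$, extended by zero. Let the $\varepsilon_{jk}$ be independent and centred, with variance one and a common smooth, compactly supported density whose Fisher information is at most $1+\eta$. For $s\in\{s_*,s^+,s^-\}$, consider the prior
\[
f=\sum_{j,k}\Big(\frac{4s_{jk}}{N\bar\mu_j}\Big)^{1/2}\varepsilon_{jk}\phi_{jk}^0,\qquad s_{jk}=s\Big(\frac k{k_jK}\Big),\qquad u=f/\delta.
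\]
On its support, $\|u\|$ and $\|f^{(\beta)}\|$ are bounded, so $\|f\|_\infty\to0$ uniformly. The preliminary results apply there, with a larger radius. By \eqref{eig} and the law of large numbers, $\|u\|^2_{I_j}\to\alpha_j\pa(s)$ and $\|f^{(\beta)}\|\to R'$ in probability. Hence the prior probability of $\mathbf F_N(\psi,\sigma)$ tends to one.

\paragraph{Linearization.}
Let $\mathcal Z^+$ and $\mathcal Z^-$ be the density processes of $P_{b_1}$ and $P_{b_0}$ with respect to $P_\psi$. The excess risk of a fixed rule $g$ is
\[
\tfrac14E_\psi\big[|\mathcal Z_1^+-\mathcal Z_1^-|-(2g-1)(\mathcal Z_1^+-\mathcal Z_1^-)\big].
\]
Under $P_\psi$,
\[
\mathcal Z_1^+-\mathcal Z_1^--M(f)=\int_0^1\Big(\frac{\mathcal Z_t^++\mathcal Z_t^-}2-1\Big)\frac f\sigma(X_t)\,dW_t .
\]
Since $\|f\|_\infty\to0$, Doob's inequality gives $E_\psi\sup_t|\mathcal Z_t^\pm-1|^2\to0$. By the BDG and Cauchy--Schwarz inequalities, the last integral is $o(\delta)$ in $L^1$. In particular, the excess risk is $O(\delta)$ on the whole support of the prior. Thus every classifier satisfies
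\begin{equation}\label{bayes}
\delta^{-1}\sup_{\mathbf F_N(\psi,\sigma)}\Ex(\wh g)\ge\tfrac14\E\big[|M(u)|-(2\wh g-1)M(u)\big]-o(1).
\end{equation}
Here $\E$ includes the prior. The new path has law $P_\psi$ and is independent of $f$ and of the learning sample.

\paragraph{The Bayes risk.}
Take $s=s_*$, and let $\bar u$ be the posterior mean of $u$ given the continuously observed learning sample. Then $\E[(2\wh g-1)M(u)]\le\E|M(\bar u)|$.

The Fisher information of the sample for the coefficient $\theta_{jk}=\langle f,\phi_{jk}^0\rangle$ is $\frac N8\int(\phi^0_{jk})^2(\mu_{b_0}+\mu_{b_1})$. For large $N$, it is at most $(1+\eta)N\bar\mu_j/4$. The van Trees inequality \cite{GL} bounds the Bayes quadratic risk from below by the inverse of the sum of the mean information and the information of the prior. The Bayes quadratic risk for $\theta_{jk}$ is therefore at least
\[
\frac1{1+\eta}\cdot\frac4{N\bar\mu_j}\cdot\frac{s_{jk}}{1+s_{jk}}.
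\]
Summing over $k$, we obtain
\[
\E\|\bar u\|^2_{I_j}=\E\|u\|^2_{I_j}-\E\|u-\bar u\|^2_{I_j}\le\alpha_j\big(\pc(s_*)+\eta\,\pa(s_*)\big)+o(1).
\]
All possible values $v$ of $u$ or $\bar u$ have bounded norm and coefficients of order $O(K^{-1/2})$. Every sequence of such values tends weakly to zero. By Lemma~\ref{lm:clt}, uniformly over these values,
\[
E_\psi|M(v)|=\sqrt{2/\pi}\,E_\psi\Big[\Big(\int v^2\ell\Big)^{1/2}\Big]+o(1).
\]
We use Jensen's inequality for $\bar u$. The lower limit of the right-hand side of \eqref{bayes} is then at least
\[
\frac1{2\sqrt{2\pi}}\Big(\sqrt{\pa(s_*)}\,E_\psi\ul H-\sqrt{\pc(s_*)+\eta\,\pa(s_*)}\,E_\psi\bar H\Big).
\]
Let $m\to\infty$ using \eqref{Hlim}, then $\eta\to0$ and $R'\to R$, and take the supremum over $e$. \qed

\subsection{Proof of Proposition~\ref{pr:lf} and of the lower bound in Theorem~\ref{th:global}}

The inequality in the proposition is \eqref{holder}. For the converse, let $\sigma\equiv\sigma_0$ and $k>0$. The nondecreasing functions $\mathsf F:I\to[0,1]$ form a compact convex subset of $L^2(I)$. Associate with $\mathsf F$ the bounded drift
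\[
\psi_{\mathsf F}=|I|\,(\one_{[0,\infty)}-\mathsf F)\quad\text{on }I,
\]
extended by $k$ to the left of $I$ and by $-k$ to the right. Its mean occupation density $\mathsf m=\sigma_0^2\mu_{\psi_{\mathsf F}}$ is bounded and continuous, by Tanaka's formula. Girsanov's theorem and Pinsker's inequality show that the map sending $\mathsf F$ to $x\mapsto P_{\psi_{\mathsf F}}(X_1\le x)$ is continuous. By Schauder's theorem it has a fixed point, which we now use.

For smooth $g$ with $g'$ supported in the interior of $I$, It\^o's formula gives
\[
\int\Big(\frac{\sigma_0^2}2g''+\psi_{\mathsf F}g'\Big)\mathsf m=E_{\psi_{\mathsf F}}g(X_1)-g(0)=\int g'(\one_{[0,\infty)}-\mathsf F)=\int g'\frac{\psi_{\mathsf F}}{|I|}.
\]
Hence $\sigma_0^2\mathsf m'=2\psi_{\mathsf F}(\mathsf m-1/|I|)$ on $I$. So $\mathsf m-1/|I|$ is a constant multiple of $\exp(2\sigma_0^{-2}\int_0^x\psi_{\mathsf F})$. On $I$, this exponential lies between two positive constants independent of $k$.

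Now take a smooth $g\ge0$ with $|g'|\le1$, $g'=-1$ to the left of $I$ and $g'=1$ to the right. It\^o's formula gives
\[
k\int_{I^c}\mathsf m\le g(0)+\tfrac12\sigma_0^2\|g''\|_\infty+|I|.
\]
As $k\to\infty$, the time spent in $I$ therefore tends to one in $L^1$, and $\mathsf m\to1/|I|$ uniformly on $I$. For $e=1/|I|$, the expectation defining $\Lambda$ tends to $\sigma_0^{-\gamma}|I|^{1/2-\gamma}$.

Finally, fix $k$ and approximate $\psi_{\mathsf F}$ boundedly and almost everywhere by functions in $C_c^\infty(\R)$. The laws converge in total variation. Tanaka's formula bounds the second moments of $\ell(x)$ uniformly, so the mean local times converge uniformly on $I$. As $\int\ell\le\sigma_0^{-2}$, the expectation defining $\Lambda$ converges as well. This proves the proposition. Together with Theorem~\ref{th:local}, it gives the lower bound in Theorem~\ref{th:global}. \qed

\subsection{Proof of Theorem~\ref{th:lin}}

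We use the priors of Section~\ref{sec:low} with $s=s^\pm$, along a subsequence realizing the lower limit. Put $A=A_N$, $w_{jk}=\langle A\phi^0_{jk},\phi^0_{jk}\rangle$ and
\[
\wh u=A\wt f/\delta=A(u+\zeta/\delta)+o_\P(1).
\]
For an interval $U\subset I$, the quadratic forms $\langle u,Au\rangle_U$ and $\|Au\|_U^2$ have variance $O(K^{-2}\|A\|^2_{\rm HS})=o(1)$. Given $f$, the terms that are linear in $\zeta$ vanish by \eqref{noise}, and $\|A\zeta\|^2_U/\delta^2$ concentrates by Lemma~\ref{lm:reg}(c). The range of $A^*$ consists of functions constant on the bins, so the equality case of \eqref{noise} applies. We get
\begin{align*}
\langle u,\wh u\rangle_{I_j}&=\frac4{K\bar\mu_j}\sum_ks_{jk}w_{jk}+o_\P(1),\\
\|\wh u\|_U^2&=\E\|Au\|_U^2+\frac4K\big\|\one_UA\mu^{-1/2}\big\|_{\rm HS}^2+o_\P(1).
\end{align*}
In particular, $\|\wh u\|_U$ stays between two positive constants with probability tending to one. Keeping only the diagonal entries of $A$ gives
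\[
\|\wh u\|^2_{I_j}\ge\frac4{K\bar\mu_j}\sum_k(1+s_{jk})w_{jk}^2-o_\P(1).
\]
Also, $\langle\wh u,g\rangle\to0$ in probability for every $g\in L^2(I)$.

Extract a subsequence along which these statements hold almost surely under both priors, for the cells, for all rational $U$ and for a countable dense set of functions $g$. We may also assume that $\|u\|^2_{I_j}\to\alpha_j\pa(s)$ almost surely, and that the bounded deterministic functions $\xi\mapsto|w_{j,\lceil\xi k_jK\rceil}|$ converge weakly in $L^2(0,1)$ to functions $w_j$.

Fix a realization and apply Lemma~\ref{lm:clt} to $(\wh u,u)$. Since $\ell>0$ near $0$, we have $\Sigma_{11}>0$ almost surely. The expectation over the new path in \eqref{bayes} thus converges to
\[
\sqrt{2/\pi}\,E_\psi\big[\sqrt{\Sigma_{22}}-\Sigma_{12}/\sqrt{\Sigma_{11}}\big].
\]
Let $w=\ul H^{-2}\sum_j\ul\ell_j\alpha_jw_j$, with $w=0$ if $\ul H=0$. By weak lower semicontinuity, convexity and \eqref{freeze},
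\begin{gather*}
\Sigma_{22}\ge\ul H^2\pa(s),\qquad\Sigma_{11}\ge\ul H^2\int w^2(1+s),\\
\Sigma_{12}\le\ul H^2\int ws+\Big(\Sigma_{11}\,\omega_m\,\pa(s)\sum_j\alpha_j\Big)^{1/2}.
\end{gather*}
Hence $\sqrt{\Sigma_{22}}-\Sigma_{12}/\sqrt{\Sigma_{11}}\ge\ul H\,\Phi(w,s)-C'\sqrt{\omega_m}$, with $C'$ independent of $m$.

The function $w$ depends on the new path but is the same for both priors. Average \eqref{bayes} over the two priors, and use Fatou's lemma and Lemma~\ref{lm:prof}(b). The lower limit in the theorem is at least
\[
\frac{1+\epsilon_\beta}{2\sqrt{2\pi}}\big(\sqrt{\pa(s_*)}-\sqrt{\pc(s_*)}\big)E_\psi\ul H-C'E_\psi\sqrt{\omega_m}.
\]
We conclude by \eqref{osc} and \eqref{Hlim}, as before. \qed

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:prof}}]
As $\rho\to0$, both $\pa(s_\rho)$ and $\pe(s_\rho)$ are of order $\rho$. As $\rho\to1$, $\pa(s_\rho)\to\infty$, $\pe(s_\rho)$ has a finite positive limit, and $\pa-\pc\le1$. So $Q(s_\rho)\to0$ at both ends, and the maximum is attained. Also, $\pa(s_\rho)/\pe(s_\rho)^\gamma$ takes every positive value.

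Both $Q$ and $\pa/\pe^\gamma$ are invariant under dilation. Given $s\neq0$, there is thus a profile $\tilde s=s_\rho(\cdot/\lambda)$ with the same values of $\pa$ and $\pe$. For each $\xi$, the value $\tilde s(\xi)$ maximizes
\[
y\mapsto\frac y{1+y}-\big(1-\rho+\rho(\xi/\lambda)^{2\beta}\big)y
\]
over $y\ge0$. Integration gives $\pc(s)\ge\pc(\tilde s)$, which proves (a).

For (b), write $\pa=\pa(s_*)$, $\pc=\pc(s_*)$ and $w_*=s_*/(1+s_*)$. On $[0,1]$ we have $\rho\xi^{2\beta}=w_*^2-2w_*+\rho$. The functions $1,w_*,w_*^2$ are linearly independent on $[0,1/2]$. So there is a continuous function $h$, supported there, with
\[
\int h=1,\qquad\int w_*h=\int w_*^2h=\rho.
\]
Then $\int\xi^{2\beta}h=0$. For small $|\theta|$, $s_*+\theta h$ is a profile with the same energy as $s_*$. At $\theta=0$, the derivatives of $\pa$ and $\pc$ along this family are $1$ and $\int(2w_*-w_*^2)h=\rho$. Since $s_*$ maximizes $Q$, it follows that $\pc=\rho^2\pa$. Therefore
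\[
\Phi(w_*,s_*+\theta h)=\sqrt{\pa+\theta}-\sqrt{\pc+\rho\theta}
\]
has second derivative $2c_0:=\frac14\pa^{-3/2}(1/\rho-1)>0$ at $\theta=0$.

By homogeneity, we may assume that $w\ne0$ has norm one in $L^2((1+s_*)d\xi)$. Let $d$ be its distance in this space to $w_*/\sqrt\pc$. Then $\Phi(w,s_*)=\sqrt\pa-\sqrt\pc+\sqrt\pc\,d^2/2$. The second derivative of $\theta\mapsto\Phi(w,s_*+\theta h)$ at zero is Lipschitz in $w$ on the unit sphere, and the third derivative is bounded near zero uniformly in $w$. With $s^\pm=s_*\pm\theta h$, we obtain
\[
\tfrac12\sum_\pm\Phi(w,s^\pm)-(\sqrt\pa-\sqrt\pc)\ge\tfrac12\sqrt\pc\,d^2+\theta^2(c_0-Cd)-C\theta^3\ge c_0\theta^2/2
\]
for a small $\theta>0$ depending only on $\beta$. The case $w=0$ follows from $\Phi(0,s)\ge\Phi(w_*,s)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:clt}}]
It suffices to work under Wiener measure. We use the following theorem of Rootz\'en \cite{Root}. Let $\varphi_N$ be adapted processes such that, in probability, $\sup_t|\int_0^t\varphi_N\,ds|\to0$ and $\int_0^t\varphi_N^2\,ds\to\tau_t$ for every $t$, with $\tau$ continuous. Then $\int_0^1\varphi_N\,dZ$ converges stably to a conditionally centred Gaussian variable of variance $\tau_1$.

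Extract a subsequence along which the measures $(g_N-g)(g_N-g)^\top dx$ converge weakly. The functions $h_N=((g_N-g)/\sigma_N)\circ F_N^{-1}$ have supports in a fixed compact set and tend weakly to zero. The local time of $Z$ is jointly continuous in time and space. Hence, almost surely,
\[
\sup_t\Big|\int_0^th_N(Z_s)\,ds\Big|\to0,\qquad\int_0^1(h_N\check\psi_N)(Z_s)\,ds\to0,
\]
and $\int_0^t(h_Nh_N^\top)(Z_s)\,ds$ converges to a continuous process with terminal value $\Sigma$. Apply the theorem to linear combinations of the coordinates. Finally, $M_N(g)\to M(g)$ in probability, since $(g/\sigma_N)\circ F_N^{-1}$ converges strongly in $L^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:dich}}]
We pass to the coordinate $Z$ and keep the notation $u_N,\psi_N$ for the transformed functions. Thus $Z$ is a Brownian motion, and the $\psi_N$ are locally Lipschitz and converge locally uniformly. Changing $u_N$ by $o(1)$ in $L^2$, within a fixed compact set, we may assume that $u_N\in C_c^\infty(\R)$. It\^o's formula gives
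\[
M_N(u_N)=H_N(Z_1)-\int_0^1V_N(Z_t)\,dt,\qquad H_N=\int_0^xu_N,\quad V_N=\tfrac12u_N'+\psi_Nu_N .
\]
Put
\[
\Psi_N=\int_0^x\psi_N,\qquad\Xi_N=\int_0^xe^{2\Psi_N},\qquad k_N^1=e^{-2\Psi_N},\qquad k_N^2=e^{-2\Psi_N}\Xi_N.
\]
For a bounded open interval $U$, let $d_N(U)$ be the distance in $L^2(U)$ from $u_N$ to the span of $k_N^1,k_N^2$. Extract so that $d_N(U)$ converges in $[0,\infty]$ for every $U$ with rational endpoints. Call $x$ \emph{regular} if $d_N(U)$ is bounded for some $U\ni x$. Otherwise $d_N(U)\to\infty$ for every $U\ni x$, and we call $x$ \emph{singular}. The regular set is open. Let $J_0$ be its component containing $0$, or $J_0=\emptyset$ if $0$ is singular.

\emph{Step 1: characteristic functions at a singular point.}
Fix a singular point $x_1$ and $\xi\ne0$. Let
\[
w_N(t,x)=\E\Big[\exp\Big(i\xi H_N(x+Z_t)-i\xi\int_0^tV_N(x+Z_s)\,ds\Big)\Big].
\]
We claim that
\begin{equation}\label{cf}
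\int_0^1|w_N(t,x_1)|^2dt\to0 .
\end{equation}
We drop the index $N$. We have $|w|\le1$. Since $V$ is bounded and Lipschitz, the Feynman--Kac formula gives $\partial_tw=\frac12w''-i\xi Vw$. Therefore $\partial_t|w|^2=\frac12(|w|^2)''-|w'|^2$. Integration against a cutoff function gives
\[
\int_0^1\int_{|x-x_1|\le1}|w'|^2\,dx\,dt\le C,
\]
with an absolute constant. Consider
\[
\mathcal K(x,y)=\int_0^1w(t,x)\overline{w(t,y)}\,dt,\qquad h(x)=\int_0^1|w'(t,x)|\,dt.
\]
Then $|\partial_x\mathcal K|\le h(x)$ and $|\partial_y\mathcal K|\le h(y)$, and $h$ is bounded in $L^2(x_1-1,x_1+1)$. So $\mathcal K$ is bounded in $H^1$ and in $C^{1/2}$ near $(x_1,x_1)$.

Suppose that \eqref{cf} fails. Along a subsequence, we then have $|\mathcal K|\ge c>0$ on $U^2$, for a fixed open interval $U\ni x_1$. The equation for $w$ yields
\[
i\xi\big(V(x)-V(y)\big)\mathcal K=\tfrac12(\partial_x^2+\partial_y^2)\mathcal K-\big[w(t,x)\overline{w(t,y)}\big]_{t=0}^{t=1}.
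\]
Fix $\chi_0\in C_c^\infty(U)$ with integral one, and let $\chi\in H_0^1(U)$ have integral zero. Multiply by $\chi(x)\chi_0(y)/\mathcal K(x,y)$ and integrate by parts once. As $\|\chi\|_\infty\le C\|\chi'\|$, we find
\begin{equation}\label{weakV}
\Big|\int V\chi\Big|\le C'\|\chi'\|,
\end{equation}
with $C'$ independent of $N$.

Let $g\in L^2(U)$ be orthogonal to $1$ and $\Xi$. The function $\chi=e^{2\Psi}\int_{\inf U}^xg$ is admissible in \eqref{weakV}. It satisfies $\|\chi'\|\le C\|g\|$ and $\int V\chi=-\frac12\int e^{2\Psi}ug$. Thus $e^{2\Psi}u$ stays at bounded distance in $L^2(U)$ from the span of $1$ and $\Xi$. This contradicts $d_N(U)\to\infty$ and proves \eqref{cf}.

\emph{Step 2: paths that visit a singular point.}
Esseen's inequality \cite{Esseen} states that every real random variable $T$ satisfies
\[
\sup_z\P(|T-z|\le1)\le C\int_{-1}^1|\E e^{i\xi T}|\,d\xi.
\]
For $\epsilon>0$, the time $\tau=\inf\{t\ge\epsilon:Z_t=x_1\}$ has an absolutely continuous law. By the strong Markov property, for every $a>0$,
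\[
\P\big(\tau<1,\ |z_N+M_N(u_N)|\le a\big)\le C(1+a)\,\E\Big[\one_{\{\tau<1\}}\int_{-1}^1|w_N(1-\tau,x_1)|\,d\xi\Big].
\]
This tends to zero by \eqref{cf} and dominated convergence. As $\epsilon\to0$, the events $\{\tau<1\}$ increase, up to a null set, to the event that $Z$ visits $x_1$. Every path outside $\Omega_{J_0}$ visits a finite endpoint of $J_0$, or the point $0$ if $J_0$ is empty. These points are singular, so (a) holds outside $\Omega_{J_0}$.

\emph{Step 3: paths that stay in $J_0$.}
Suppose that $J_0\ne\emptyset$. The functions $k_N^1,k_N^2$ converge locally uniformly to functions that are linearly independent on every interval. Hence the coefficients of bounded-error approximations of $u_N$ on two overlapping intervals differ by $O(1)$. By a finite covering argument, there are numbers $a_N^1,a_N^2$ such that $u_N-a_N^1k_N^1-a_N^2k_N^2$ is bounded in $L^2(D)$ for every compact $D\subset J_0$. If $(z_N,a_N^1,a_N^2)$ has a bounded subsequence, we take $J=J_0$.

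Otherwise, It\^o's formula gives, on $\Omega_{J_0}$,
\[
z_N+M_N(u_N)=z_N+a_N^1\int_0^{Z_1}k_N^1+a_N^2\Big(\int_0^{Z_1}k_N^2-\frac12\Big)+O_\P(1).
\]
Divide by the norm of $(z_N,a_N^1,a_N^2)$ and extract. The limit is a function of $Z_1$ that is either a nonzero constant or has a derivative with at most one zero. It is therefore almost surely nonzero. So the score diverges on $\Omega_{J_0}$ as well, and we take $J=\emptyset$.
\end{proof}

\paragraph{Two discretization bounds.}
Write $\ul t=\Delta\lfloor t/\Delta\rfloor$. For one path, let $T(B)=\int_\Delta^1\one_B(X_{\ul t})\,dt$. The Markov property and \eqref{dens} give
\begin{equation}\label{occ}
E_bT(B)^2\le C(\Delta|B|+|B|^2)\le C|B|^2.
\end{equation}
Next, let $g$ vanish outside $I$ and belong to $H^1$ on each cell, with derivatives taken cell by cell. Then
\begin{equation}\label{disc}
E_b\int_\Delta^1|g(X_t)-g(X_{\ul t})|^2dt\le C\Delta\|g'\|^2+C_m\sqrt\Delta\,\|g\|_\infty^2,
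\end{equation}
and the last term can be omitted if $g$ is continuous on $\R$.

To see this, let $O_z$ be the event that $z\in I$ lies between $X_{\ul t}$ and $X_t$. Let $D=C(\Delta+\sup_{\ul t\le s\le t}|\int_{\ul t}^s\sigma(X)\,dW|)$. For small $\Delta$, linear growth of the drift implies $|X_{\ul t}-z|\le|X_t-X_{\ul t}|\le D$ on $O_z$. As $E_b[D^4\mid X_{\ul t}]\le C\Delta^2$, we get, for $k=0,1$,
\[
E_b[D^k\one_{O_z}]\le C\ul t^{-1/2}\Delta^{k/2}\int\Big(1\wedge\frac\Delta{|x-z|^2}\Big)dx\le C\ul t^{-1/2}\Delta^{(k+1)/2}.
\]
Use $k=0$ at the endpoints of the cells. When no jump is crossed, use $k=1$ and $|g(x)-g(y)|^2\le|x-y|\,|\int_x^yg'^2|$. This proves \eqref{disc}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:reg}}]
By the preliminary results on densities and convergent sequences, uniformly for $x\in B$,
\[
\tau_i(B):=\E T_i(B)=(1+o(1))Np_i|B|\,\sigma^2(x)\mu_{b_i}(x)\asymp\sqrt N.
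\]
Let $\G_0$ be the event that $|\wh p-p|\le N^{-1/2}\log N$ and $|T_i(B)/\tau_i(B)-1|\le N^{-1/4}\log N$ for all $i$ and $B$. Each $T_i(B)$ is a sum of independent variables in $[0,1]$. Chernoff's bound shows that $\P(\G_0^c)$ decays faster than any power of $N$. Define
\[
\zeta_i(B)=\frac1{\tau_i(B)}\sum_{a:Y_a=i}\int_\Delta^1\one_B(X^a_{\ul t})\,\sigma(X^a_t)\,dW^a_t .
\]
These variables are centred and uncorrelated, with variances $(1+o(1))\sigma^2(x)/\tau_i(B)$. In particular, $\E\|\zeta_i\|^2\le CN^{-1/2}$.

On $\G_0$, the remainder $\varrho_i$ is the sum of three terms.
\begin{itemize}
\item The term $(\tau_i/T_i-1)\zeta_i$ has mean squared norm at most $CN^{-1}\log^2N$.
\item The average of $b_i(X^a_{\ul t})-b_i(x)$ over the visits to the bin of $x$ has squared norm at most $|B|^2\|b_i'\|_I^2\le C/N$.
\item By Jensen's inequality, the average of $b_i(X_t^a)-b_i(X^a_{\ul t})$ has squared norm at most
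\[
\frac CN\sum_{a:Y_a=i}\int_\Delta^1\one_I(X_{\ul t}^a)\,|b_i(X^a_t)-b_i(X^a_{\ul t})|^2dt.
\]
Its mean is at most $C\Delta$, by \eqref{disc} for $f$ and the Lipschitz property of $\psi$.
\end{itemize}

Given $X_{k\Delta}\in I$, the next squared increment equals $\sigma^2(X_{k\Delta})(W_{(k+1)\Delta}-W_{k\Delta})^2$ up to an error of order $\Delta^{3/2}$ in $L^2$. We treat this error, and the variation of $\sigma^2$ in a bin, as in the last two items. The centred squared Brownian increments contribute a mean square of at most $C\Delta/\sqrt N$ at each point. Hence $\E[\one_{\G_0}\|\wt\sigma^2-\sigma^2\|_I^2]\le C/N$.

Let $\G=\G_0\cap\{\sup_I|\wt\sigma^2-\sigma^2|\le1/\log N\}$. We have
\[
\sup_I|\wt\sigma^2-\sigma^2|^2\le C\big(|B|^{-1}\|\wt\sigma^2-\sigma^2\|_I^2+|B|^2\big).
\]
Markov's inequality gives $\P(\G^c)\le CN^{-1/2}\log^2N=o(\delta)$. This proves (a) and (b).

For (c), write $\zeta=\sum_a\zeta^a$ as the sum of the independent centred contributions of the paths. By the BDG inequality and \eqref{occ},
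\[
\big(\E\langle\zeta^a,g\rangle^4\big)^{1/2}\le C\sum_B\Big(\int_Bg\Big)^2\frac{|B|}{(N|B|)^2}\le\frac{C\|g\|^2}{N^2}.
\]
Minkowski's inequality then gives $(\E\|A\zeta^a\|^4)^{1/2}\le C\|A\|_{\rm HS}^2/N^2$. The covariance operator $\mathcal C$ of $\zeta$ has norm at most $C/N$. Therefore
\[
\Var\|A\zeta\|^2\le N\,\E\|A\zeta^1\|^4+2\operatorname{tr}\big((A\mathcal CA^*)^2\big)=O\Big(\frac{K^2}{N^3}+\frac K{N^2}\Big)=o(\delta^4).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:score}}]
All expectations are restricted to $\G$. Let $g=\wh f-f$, and let $\Pi$ be the sum of all the $\Pi_{jl}$. The weights lie in $[0,1]$. They equal one for $k\le q$ and vanish for $k>(m^2+1)q$. By \eqref{eig},
\[
K^{2\beta}\|g\|^2+\|g^{(\beta)}\|^2\le C_m\big(R^2+K^{2\beta}\|\Pi(\wt f-f)\|^2\big).
\]
The right-hand side has bounded mean by Lemma~\ref{lm:reg}. Interpolation on each cell gives
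\begin{equation}\label{gb}
\E\|g\|^2\le C_m\delta^2,\qquad\E\|g'\|^2\le C_mK^2\delta^2,\qquad\E\|g\|_\infty^2\le C_mK\delta^2.
\end{equation}
In particular $\E\|\wh f\|^2_\infty\le C_m$. Put $h=f/\sigma^2$, and $\wh h=\wh f/\wt\sigma^2$ extended by zero. Then $\E\|\wh h-h\|^2\le C_m\delta^2$, and
\[
\wh S=\log\frac{\wh p}{1-\wh p}+\int_\Delta^1\wh h(X_{\ul t})\big(dX_t-\wt\psi(X_{\ul t})\,dt\big).
\]
We make successive replacements, each at a cost $o(\delta)$ in $L^1$. Replacing $\wh p$ by $p$ costs $CN^{-1/2}\log N$.

Write $\wt\psi-\psi=\bar\zeta+\bar\varrho$ on $I$, with $\bar\zeta=(\zeta_0+\zeta_1)/2$. Replacing $\wt\psi$ by $\psi$ costs at most
\[
C\,\E\big[\|\wh h\|\,\|\bar\varrho\|+\|\wh h-h\|\,\|\bar\zeta\|\big]+\E\Big|\int_\Delta^1(h\bar\zeta)(X_{\ul t})\,dt\Big|.
\]
The first term is $O(N^{-1/2}\log N+\delta N^{-1/4})$. For the second, drop the restriction to $\G$ and condition on the new path. By \eqref{occ}, its square is at most $C\sum_B|B|^2\Var\bar\zeta(B)\le C/N$. Replacing $\psi(X_{\ul t})$ by $\psi(X_t)$ then costs $C_m\sqrt\Delta$.

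The integrator is now $\sigma(X_t)\,dW_t\pm\frac12f(X_t)\,dt$, which has bounded coefficients. Replacing $\wh h$ by $\wh f/\sigma^2$ costs at most $C\,\E[\|\wh f\|_\infty\|\wt\sigma^2-\sigma^2\|_I]=o(\delta)$. To replace $X_{\ul t}$ by $X_t$, apply \eqref{disc} to $f/\sigma^2$ and to $g/\sigma^2$. By \eqref{gb}, the squared cost is at most
\[
C\Delta+C_m(\Delta K^2+\sqrt\Delta\,K)\delta^2=o(\delta^2),
\]
because $K\sqrt\Delta\le CN^{-1/6}$. Finally, adding the integral over $[0,\Delta]$ costs $C_m\sqrt\Delta$. The resulting integral is $M(\wh f)$.
\end{proof}

\end{document}
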